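# The Linearized p-Laplacian, p > 2, with Bounded Uniformly Positive Source and Small-BMO Coefficients: Absence of the Lavrentiev Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sobolev space with weight $|\nabla y|^{p-2}$, $p>2$, in which the adjoint equations of coefficient control problems for the $p$-Laplacian are posed. Suppose that the source is measurable and lies between two positive constants, and that the matrix of coefficients is uniformly elliptic with small mean oscillation. We prove, in every dimension and with no assumption on the critical set of $y$, that the weight is locally doubling, that it locally supports a Poincaré inequality, and that smooth functions are dense. If the source also has small mean oscillation, then the weight is locally a Muckenhoupt $A_2$-weight and the state is a $C^1$-function of the coefficients. Density can fail for a continuous non-negative source which vanishes only on a hyperplane. For the orthotropic $p$-Laplacian in dimension $N\ge3$ it can fail even for a positive continuous source. The positive results use the gradient estimate behind the $C^{p'}$-regularity conjecture, which for $N\geq3$ is quoted from recent preprints.

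**Keywords.** Linearized $p$-Laplacian, weighted Sobolev spaces, Lavrentiev phenomenon, Muckenhoupt weights, control in coefficients.

**Mathematics Subject Classification (2020).** 35J92, 35J70, 46E35, 49K20.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded open set and let $p>2$. The question studied here comes from the following control problem:

$$\text{Minimize}\quad\Big\{I(\mathcal U,y)=\int_\Omega|y-y_d|^p\,dx\Big\}\tag{1}$$

subject to

$$-\operatorname{div}\big((\mathcal U\nabla y,\nabla y)^{\frac{p-2}2}\,\mathcal U\nabla y\big)=f\quad\text{in }\Omega,\tag{2}$$

$$\mathcal U\in U_{ad}\subset L^\infty(\Omega;\mathbb R^{N\times N}_{\rm sym}),\qquad y\in W^{1,p}_0(\Omega).\tag{3}$$

The linearization of (2) degenerates like $w=|\nabla y|^{p-2}$, so its natural norm is

$$\|v\|_y=\Big(\int_\Omega\big(v^2+w\,|\nabla v|^2\big)dx\Big)^{1/2}.\tag{4}$$

This norm defines two spaces: the set $W$ of all Sobolev functions of finite norm, and the closure $H$ of the smooth ones. For a general weight they differ (Zhikov [18]). In that case there is more than one linearized operator, and a limit of approximate adjoint states may leave $H$.

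Kogut, Kupenko and Leugering [15] meet this difficulty for the orthotropic version of (1)–(3) with an absorption term. They assume integrable two-sided bounds for the weights of the unknown states, and they allow for $H\neq W$. In [5] the degeneracy is removed by regularization. Bouchitté, Fragalà and Lucardesi [4, Theorem 7.1] compute the second shape derivative of the $p$-torsional rigidity under the hypothesis $H=W$, and leave its validity open. That is the simplest case $\mathcal U=I$, $f=\mathrm{const}$.

The closest earlier results known to us are those of Damascelli and Sciunzi [6, 7]. For $\mathcal U=I$ and positive Lipschitz sources, they prove that $|\nabla y|^{-q}$ is integrable for $q<p-1$, and they derive weighted Sobolev and Harnack inequalities. Their estimates are not scale invariant and do not give $H=W$.

We settle the question under conditions on the data alone. Let $\mathcal U$ be uniformly elliptic with small mean oscillation on small balls, and let $0<\alpha\le f\le\beta$.

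- If $f$ is merely measurable, then $w$ is locally doubling, it locally supports a Poincaré inequality for all Sobolev functions, and smooth functions are dense in $W$ (Theorem 3.6).
- If $f$ also has small mean oscillation, then $w$ is locally an $A_2$-weight (Theorem 3.8). Thus the theory of Fabes, Kenig and Serapioni [8] applies to the linearized $p$-Laplacian across the critical set. In particular, the hypothesis of [4] holds.
- Under the same extra condition, $\mathcal U\mapsto y(\mathcal U)$ is of class $C^1$ from $L^\infty$ to $L^m$, $m<\infty$, on an open set of such coefficients. For $y_d\in L^{2p-2}(\Omega)$ the adjoint state is unique (Theorem 4.3).

Theorem 5.1 shows that the lower bound on $f$ cannot be dropped. It also shows that the gap allowed for in [15] does occur for local solutions of the orthotropic equation, even with a positive continuous source when $N\ge3$. This is why we work with the operator (2). We do not treat arbitrary bounded measurable coefficients.

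One deep result is quoted: the gradient of a $p$-harmonic function is Hölder continuous with an exponent greater than $\frac1{p-1}$ (Theorem 2.1). For constant data, the $A_2$-property follows fairly directly from this and the estimate of [6]. For measurable $f$ the equation cannot be differentiated, and we do not even know whether $w^{-1}$ is locally integrable.

Our main argument is therefore geometric. Positivity of the source forces exponential volume growth in a metric adapted to the degeneracy. Hence almost every point of a ball is joined, by a chain of non-degenerate balls of growing size, to one of a bounded number of large balls. On most segments, a function of finite energy then stays close to a bounded number of values. Since it is continuous on those segments, its oscillation is controlled.

## 2. Problem setting

**Monotone operators.** Fix $0<\alpha<\beta$ and put $\gamma=\frac1{p-1}$ and $p'=1+\gamma$. Note that $(p-2)\gamma=1-\gamma$. Unless stated otherwise, the constants $c,C$ and those implicit in $\simeq$ depend only on the *data* $N,p,\alpha,\beta$.

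Let $M^{\alpha,\beta}(\Omega)$ be the set of measurable symmetric matrices with eigenvalues in $[\alpha,\beta]$. For such matrices, $\mathbf a(\mathcal U,\xi)=(\mathcal U\xi,\xi)^{\frac{p-2}2}\mathcal U\xi$ satisfies

$$\begin{gathered}|\mathbf a|+|\partial_{\mathcal U}\mathbf a|\le C|\xi|^{p-1},\qquad \partial_\xi\mathbf a=(\partial_\xi\mathbf a)^T\simeq|\xi|^{p-2}I,\\ (\mathbf a(\mathcal U,\xi)-\mathbf a(\mathcal U,\eta),\xi-\eta)\ge c|\xi-\eta|^p.\end{gathered}\tag{5}$$

We write $\langle g\rangle_B$ for the mean of $g$ over $B$, and $\|g\|_B=\langle|g|^p\rangle_B^{1/p}$. Further,

$$[g]_R=\sup\big\{\langle|g-\langle g\rangle_B|\rangle_B:\ B\subset\Omega\text{ a ball of radius}\le R\big\},\qquad[g]_0=\lim_{R\to0}[g]_R.$$

Thus $[g]_0=0$ if $g$ is uniformly continuous. Our basic hypothesis involves a constant $\delta_0>0$, which depends only on the data and is fixed in Subsection 3.1.

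**(H)** $\mathcal U\in M^{\alpha,\beta}(\Omega)$, $[\mathcal U]_R\le\delta_0$ for some $R>0$, $\alpha\le f\le\beta$ a.e., and $y\in W^{1,p}(\Omega)$ is a weak solution of (2).

**Weighted spaces.** We put $w=|\nabla y|^{p-2}$ and $w(B)=\int_Bw\,dx$, and define
$$W_y(\Omega)=\{v\in W^{1,1}_{loc}(\Omega):\|v\|_y<\infty\}.$$

**Regularity estimates.** We use the following result.

**Theorem 2.1** ([1, 12] for $N=2$, [16] for $N\ge3$). *Let $p>2$. There exist $\mu>\frac1{p-1}$ and $C$, depending only on $N$ and $p$, such that every $p$-harmonic function $h$ in $B(0,1)$ satisfies*
$$[\nabla h]_{C^{0,\mu}(B(0,1/2))}\le C\|\nabla h\|_{L^p(B(0,1))}.\tag{6}$$

This is the estimate to which the $C^{p'}$-regularity conjecture was reduced in [2]; see also [20]. The proof of Lee and Oh [16] is computer-assisted. A proof without computer verification for $N=3,4$ is given in [19]. By a linear change of variables, (6) also holds for solutions of $\operatorname{div}\mathbf a(\mathcal U,\nabla h)=0$ with constant $\mathcal U$.

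The next lemma is standard (compare [14]).

**Lemma 2.2.** *Assume (H). Let $B$ be a ball of radius $r\le R$ with $2B\subset\Omega$, and let $\bar f\in\{0,\langle f\rangle_B\}$. Let $u\in y+W_0^{1,p}(B)$ solve $-\operatorname{div}\mathbf a(\langle\mathcal U\rangle_B,\nabla u)=\bar f$. Then, with $\vartheta\in(0,\frac1p]$ depending only on the data,*
$$\|\nabla y-\nabla u\|_B\le C[\mathcal U]_R^\vartheta\big(\|\nabla y\|_{2B}+r^\gamma\big)+Cr^\gamma\langle|f-\bar f|\rangle_B^{1/p}.\tag{7}$$

*Proof.* Test both equations with $y-u$. By (5) and Poincaré's inequality,
$$\|\nabla y-\nabla u\|_B^p\le C\big\langle|\mathcal U-\langle\mathcal U\rangle_B|^{p'}|\nabla y|^p\big\rangle_B+Cr^{p'}\langle|f-\bar f|^{p'}\rangle_B.$$
Higher integrability [9, Chapter 6] gives $\langle|\nabla y|^{p_1}\rangle_B^{1/p_1}\le C(\|\nabla y\|_{2B}+r^\gamma)$ for some $p_1>p$. Since $\mathcal U$ and $f$ are bounded, Hölder's inequality yields (7). □

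## 3. On the weight $|\nabla y|^{p-2}$ and its Sobolev space

Throughout this section we assume (H). We fix an open set $G\Subset\Omega$ and decrease $R$ so that $R\le\operatorname{dist}(G,\partial\Omega)$.

### 3.1. The radius of non-degeneracy

Let $\varepsilon\in(0,\frac13)$. It will be fixed in Lemma 3.2 in terms of $N$ and $p$. We call a ball $B$ *flat* if
$$\|\nabla y-\xi\|_B\le\varepsilon|\xi|\quad\text{for some }\xi\ne0.\tag{8}$$
The following is a version of the alternative between degenerate and non-degenerate scales used in [1, 17].

**Lemma 3.1.** *There are $\delta_0,\Lambda>0$, depending only on the data and $\varepsilon$, and $r_1\in(0,R)$, depending also on $R$ and on a bound for $\|\nabla y\|_{L^p(\Omega)}$, with the following property. If $x\in G$, $r\le r_1$ and $\|\nabla y\|_{B(x,r)}\ge\Lambda r^\gamma$, then $B(x,s)$ is flat for every $s\le r$.*

*Proof.* Put $e(r)=\|\nabla y\|_{B(x,r)}$ and $\Phi(r)=r^{-\gamma}e(r)$ for $r\le R$. Let $h$ be the function of Lemma 2.2 on $B(x,r/2)$ with $\bar f=0$, and let $\xi=\nabla h(x)$. Since $h$ minimizes its energy, $\|\nabla h\|_{B(x,r/2)}\le Ce(r)$. For $\tau\le\frac14$ and $\tau^2r\le s\le\tau r$, estimates (6) and (7) give
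$$\|\nabla y-\xi\|_{B(x,s)}\le C\tau^\mu e(r)+C\tau^{-2N/p}\big(\delta_0^\vartheta e(r)+r^\gamma\big).\tag{9}$$

Call $r$ *good* if $\Phi(\tau r)\ge\max\{\Lambda,\frac12\Phi(r)\}$. For such $r$,
$$e(r)\le2\tau^{-\gamma}e(\tau r),\qquad r^\gamma\le\Lambda^{-1}\tau^{-\gamma}e(\tau r).$$
As $\mu>\gamma$, we can choose first $\tau$, with $\tau^\gamma\le\frac12$, and then $\delta_0$ and $\Lambda$, so that the right-hand side of (9) is at most $\frac\varepsilon2e(\tau r)$ for every good $r$.

Taking $s=\tau r$, we get $|\xi|\ge\frac12e(\tau r)$. Hence all the balls in (9) satisfy (8) with the same $\xi$. It follows that $e(\tau^2r)\ge\frac{1-\varepsilon}{1+\varepsilon}e(\tau r)\geq\frac12e(\tau r)$, so $\Phi(\tau^2r)\ge\Phi(\tau r)$ and $\tau r$ is good too. By induction, if $r$ is good, then $B(x,s)$ is flat for all $s\le\tau r$.

Now let $r\le r_1$ and $\Phi(r)\ge\Lambda$. Let $m$ be the largest integer with $\tau^{-m}r\le R$. If one of the radii $\tau^{-j}r$, $1\le j\le m$, is good, we are done. Otherwise $\Phi(\tau^{-j}r)>2^j\Lambda$ by induction on $j$, and so
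$$2^m\Lambda\le C(\tau R)^{-\gamma-N/p}\|\nabla y\|_{L^p(\Omega)}.$$
This is impossible if $r_1$ is small enough. □

We call $B(x,r)$ *small* if $B(x,\lambda r)\subset G$ and $\lambda r\le r_1$. Here $\lambda$ is a large constant depending only on the data, which may be increased from one statement to the next. We put $\kappa=\frac1{4N}$.

**Lemma 3.2.** *There is a 1-Lipschitz function $\rho:G\to[0,r_1]$ such that, for every small ball $B=B(x,r)$,*
$$\|\nabla y\|_B^{p-1}\geq\langle|\nabla y|^{p-1}\rangle_B\ge cr,\tag{10}$$
$$\|\nabla y\|_B\le Cr^\gamma\quad\text{if }r\ge\kappa\rho(x),\tag{11}$$
$$\langle|\nabla y|^m\rangle_B\simeq\|\nabla y\|_B^m\quad\text{if }r\le\kappa\rho(x)\text{ and }|m|\le3p.\tag{12}$$
*Moreover, $\rho>0$ and $\nabla y\neq0$ a.e. in $G$.*

*Proof.* To get (10), test (2) with a standard cut-off function on $B$ and use $f\ge\alpha$.

Let $\rho_0(x)$ be the largest $r\le r_1$ with $\|\nabla y\|_{B(x,r)}\ge\Lambda r^\gamma$, and let $\rho_0(x)=0$ if there is none. Suppose that $r=\rho_0(x)>0$, $z\in G$ and $|z-x|\le r/2$. As $B(x,r)$ is flat,
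$$\|\nabla y\|_{B(z,r/2)}\ge\frac{1-2^{N/p}\varepsilon}{1+\varepsilon}\|\nabla y\|_{B(x,r)}\ge\Lambda(r/2)^\gamma$$
if $\varepsilon$ is small. Thus $\rho_0(z)\ge\frac12\rho_0(x)$. Consequently, the 1-Lipschitz function
$$\rho(x)=\inf_{z\in G}\big(\rho_0(z)+|x-z|\big)$$
satisfies $\frac12\rho_0\le\rho\le\rho_0$. If $r\ge\kappa\rho(x)$, then $\rho_0(x)<3r/\kappa\le r_1$, and (11) follows from the definition of $\rho_0$.

For (12) we use the argument of Gurov and Reshetnyak [10]. Let $g=|\nabla y|$, and let $Q_0$ be a cube circumscribed about $B$. The ball circumscribed about any dyadic subcube $Q$ of $Q_0$ is flat by Lemma 3.1. Hence $\langle g\rangle_Q>0$ and
$$\langle|g-\langle g\rangle_Q|\rangle_Q\le C_N\varepsilon\langle g\rangle_Q.$$
Select the maximal dyadic cubes $Q'\subset Q$ with $|\langle g\rangle_{Q'}-\langle g\rangle_Q|>\frac12\langle g\rangle_Q$. Their total measure is at most $2C_N\varepsilon|Q|$. Comparison with their parents gives $\frac14\le\langle g\rangle_{Q'}/\langle g\rangle_Q\le4$ for small $\varepsilon$. Outside these cubes, $\frac12\le g/\langle g\rangle_Q\le\frac32$ a.e. By iteration,
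$$4^{-k}\le g/\langle g\rangle_{Q_0}\le4^k$$
outside a set of measure $(2C_N\varepsilon)^k|Q_0|$. We fix $\varepsilon$ so that also $2C_N\varepsilon\,4^{3p}\le\frac12$. Then $\langle g^{\pm3p}\rangle_B\le C\langle g\rangle_{Q_0}^{\pm3p}$, and Jensen's inequality gives (12).

Finally, let $Z=\{\rho=0\}$. By (11), $\nabla y=0$ a.e. on $Z$. For a small ball centred on $Z$, (10), (11) and Hölder's inequality give $cr\le Cr(|B\setminus Z|/|B|)^{1/p}$. So $Z$ has no density point, and $|Z|=0$. By (12), $\nabla y\ne0$ a.e. in $G\setminus Z$. □

If $\rho(z)>0$, we write $B_z=B(z,\kappa\rho(z))$. When this ball is small, Lemma 3.2 gives $\langle|\nabla y|^m\rangle_{B_z}\simeq\rho(z)^{m\gamma}$, and $\rho\simeq\rho(z)$ on $B_z$. For a measurable set $A\subset G$, let $A^*$ be the union of the balls $B_z$, $z\in A$. If these balls are small, Vitali's covering lemma applied to the balls $\frac15B_z$ yields
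$$\int_A|\nabla y|^m\rho^{-l}\,dx\le C\int_{A^*}\rho^{m\gamma-l}\,dx,\qquad|m|\le3p,\quad l\in\{0,1\}.\tag{13}$$

**Lemma 3.3.** *For every small ball $B$,*
$$\langle w\rangle_B\simeq\langle w^3\rangle_B^{1/3}\simeq\|\nabla y\|_B^{p-2},\qquad w(2B)\le Cw(B).\tag{14}$$

*Proof.* Let $B=B(x,r)$. If $r\le\kappa\rho(x)$, the first assertion is contained in (12). Otherwise $B^*\subset3B$ and $\rho\le Cr$ on $3B$, so (13) gives $\langle w^3\rangle_B^{1/3}\le Cr^{1-\gamma}$. On the other hand, by (10) and (11),
$$\langle w\rangle_B\ge\langle|\nabla y|^{p-1}\rangle_B^2\,\langle|\nabla y|^p\rangle_B^{-1}\ge cr^{1-\gamma}.$$
This proves the first assertion. The second follows from $\|\nabla y\|_{2B}\le C\|\nabla y\|_B$. If $2r\ge\kappa\rho(x)$, this holds by (10) and (11). Otherwise it holds by (12) for $2B$ with $m=-p$ and Jensen's inequality. □

### 3.2. The Poincaré inequality and density of smooth functions

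The next lemma is the key consequence of the sign of $f$. It shows that the region where $\rho$ is small contains no long narrow passages.

**Lemma 3.4.** *There is $L$, depending only on the data, with the following property. If $t=\rho(x)>0$ and $B(x,t)$ is small, then $x$ is joined to a point where $\rho=2t$ by a curve $\Gamma$ with $\int_\Gamma\rho^{-1}ds\le L$.*

*Proof.* Let $k(z)\in[0,\infty]$ be the infimum of $\int\rho^{-1}ds$ over rectifiable curves in $\{\rho>0\}$ from $x$ to $z$. Suppose that $\rho<2t$ on $\{k<L\}$. Then this set lies in $B(x,2Lt)$. Since $\rho$ is 1-Lipschitz, $\rho\ge e^{-L}t$ on it. We take $\lambda$ large compared with $L$, so that all balls used below are small.

Put $V(n)=|\{k<n\}|$. For $2\le n\le L-2$, the function $\varphi=\min\{1,(n+1-k)_+\}$ is Lipschitz with compact support in $G$. Its gradient vanishes outside $A=\{n\le k\le n+1\}$, and $|\nabla\varphi|\le\rho^{-1}$. Since $|k-k(z)|<1$ on $B_z$, we have $A^*\subset\{n-1<k<n+2\}$. Testing (2) with $\varphi$ and using (13), we obtain
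$$\alpha V(n)\le\int_\Omega f\varphi\,dx\le C\int_A\frac{|\nabla y|^{p-1}}\rho\,dx\le C\big(V(n+2)-V(n-1)\big).$$
Hence $V(n+2)\ge(1+c)V(n-1)$. But $V(1)\ge|B_x|\ge ct^N$ and $V(L)\le C(Lt)^N$. Therefore
$$(1+c)^{(L-4)/3}\le CL^N,$$
with $c,C$ independent of $L$. This is false for large $L$. □

Along such a curve $\rho\simeq t$, and so its length is at most $Ct$.

We now prove a Poincaré inequality. It is essential that it holds for all Sobolev functions, and not only for smooth ones. Summation along chains of balls is classical (see [11]). Its combination with absolute continuity on lines is in the spirit of the removability theorems of Jones and Smirnov [13].

**Proposition 3.5.** *For every small ball $B$ of radius $r$ and every $v\in W^{1,1}(\lambda B)$,*
$$\big\langle|v-\langle v\rangle_B|^{3/2}\big\rangle_B^{2/3}+\frac1{w(B)}\int_B|v-\langle v\rangle_B|\,w\,dx\le Cr\Big(\frac1{w(B)}\int_{\lambda B}w|\nabla v|^2dx\Big)^{1/2}.\tag{15}$$

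*Proof.* By (14) and Hölder's inequality, it suffices to bound the first term. Let $x_0$ be the centre of $B$. If $r\le\kappa\rho(x_0)$, we combine the classical Poincaré inequality with (12) and
$$\langle|\nabla v|^{3/2}\rangle_B^{2/3}\le\langle w|\nabla v|^2\rangle_B^{1/2}\langle w^{-3}\rangle_B^{1/6}.$$

Let now $r>\kappa\rho(x_0)$, so that $w(B)\simeq r^{N+1-\gamma}$. We put
$$E=\int_{\lambda B}w|\nabla v|^2dx,\qquad\mathcal M(x)=\sup_{s>0}\,s^{1-N}\int_{B(x,s)\cap\lambda B}w|\nabla v|^2dz,$$
and we may assume that $E<\infty$.

*Step 1.* We claim that there is a set $F\subset\mathbb R$ with at most $C$ elements such that
$$\operatorname{dist}(v(x),F)\le C\big(r^\gamma\mathcal M(x)\big)^{1/2}\quad\text{for a.e. }x\in B.\tag{16}$$

Let $P$ be a maximal $\frac{\kappa r}2$-separated subset of $\{z\in C_1B:\rho(z)\ge r\}$, where $C_1$ is a large constant. Put $F=\{\langle v\rangle_{B_z}:z\in P\}$.

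Let $x\in B$ be a Lebesgue point of $v$ with $\rho(x)>0$. Starting from $x$, apply Lemma 3.4 repeatedly until a point with $\rho\ge r$ is reached. No step is needed if $\rho(x)\geq r$. On the $j$-th curve $\rho\simeq2^j\rho(x)$, and its length is at most $C2^j\rho(x)$. So the end point lies in $C_1B$.

Divide each curve into a bounded number of arcs and add one last step to $P$. This gives points $x=z_0,z_1,\dots,z_n\in P$ with $|z_{i+1}-z_i|\le\frac\kappa2\rho(z_i)$. Put $D_i=B_{z_i}$ for $0\le i\le n$ and $D_i=2^iB_x$ for $i<0$. If $s_i$ is the radius of $D_i$, then
$$|D_i\cap D_{i+1}|\ge c|D_i\cup D_{i+1}|,\qquad D_i\subset B(x,Cs_i)\cap\lambda B,\qquad\sum_{i\le n}s_i^{\gamma/2}\le Cr^{\gamma/2}.$$
By (12) and (10), $\langle w^{-1}\rangle_{D_i}\le Cs_i^{\gamma-1}$. The classical Poincaré inequality and the Cauchy–Schwarz inequality now give
$$|v(x)-\langle v\rangle_{D_n}|\le C\sum_{i\le n}s_i\langle|\nabla v|\rangle_{D_i}\le C\sum_{i\le n}s_i\,s_i^{\frac{\gamma-1}2}\Big(\frac{\mathcal M(x)}{s_i}\Big)^{1/2}\le C\big(r^\gamma\mathcal M(x)\big)^{1/2}.$$
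This proves (16).

*Step 2.* Let $\mathbb P$ be the normalized Lebesgue measure on $B\times B$. Since $v\in W^{1,1}(B)$, for $\mathbb P$-almost every $(x,z)$ the restriction of $v$ to the segment $[x,z]$ agrees a.e. with a continuous function whose end values are $v(x)$ and $v(z)$. By Fubini's theorem, we may also assume that (16) holds a.e. on the segment.

Suppose that such a segment misses $\{\mathcal M>t\}$. Then the range of this continuous function is an interval covered by at most $C$ closed intervals of length $C(r^\gamma t)^{1/2}$. Hence
$$|v(x)-v(z)|^2\le Cr^\gamma t.$$

By Vitali's lemma, $\{\mathcal M>t\}$ is covered by balls $B(c_j,t_j)$ with $\sum_jt_j^{N-1}\le CE/t$. For fixed $x$, the points $z\in B$ for which $[x,z]$ meets $B(c_j,t_j)$ form a set of measure at most $Cr^N(t_j/|x-c_j|)^{N-1}$. Integrating in $x$, we see that this event has probability at most $C(t_j/r)^{N-1}$. Therefore
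$$\mathbb P\big\{|v(x)-v(z)|^2>Cr^\gamma t\big\}\le\frac{CE}{t\,r^{N-1}}\qquad\text{for all }t>0.$$
This weak $L^2$-estimate bounds the $L^{3/2}(\mathbb P)$-norm of $v(x)-v(z)$ by $C(r^{1+\gamma-N}E)^{1/2}$. As $r^{1+\gamma-N}\simeq r^2/w(B)$, we arrive at (15). □

We can now give the first main result.

**Theorem 3.6.** *Let $N\ge2$ and $p>2$, and assume (H). Then, in every $G\Subset\Omega$, the weight $w=|\nabla y|^{p-2}$ satisfies the doubling condition (14) and the Poincaré inequality (15) on small balls, with constants depending only on $N,p,\alpha,\beta$. The standard mollifications of any $v\in W_y(\Omega)$ converge to $v$ in the norm (4) on compact subsets of $\Omega$. Moreover,*
$$C^\infty(\Omega)\cap W_y(\Omega)\quad\text{is dense in}\quad W_y(\Omega).$$

*Proof.* Only the last two assertions remain. Let $K\subset G$ be compact, and let $v_t$ be the mollification of $v$ at scale $t$. For small $t$ and $x\in K$, (15) and (14) give
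$$|\nabla v_t(x)|^2\le\frac C{t^2}\big\langle|v-\langle v\rangle_{B(x,t)}|\big\rangle_{B(x,t)}^2\le C\,T_t(|\nabla v|^2)(x),$$
where $T_tg(x)$ is the mean of $g$ over $B(x,\lambda t)$ with respect to $w\,dx$.

By doubling and Fubini's theorem, the operators $T_t:L^1(\Omega,w\,dx)\to L^1(K,w\,dx)$ are uniformly bounded. We have $T_tg\to g$ for continuous $g$, and hence for every $g\in L^1(\Omega,w\,dx)$. Since $\nabla v_t\to\nabla v$ a.e., the generalized dominated convergence theorem yields
$$\int_Kw|\nabla v_t-\nabla v|^2dx\to0.$$
Also $v_t\to v$ in $L^2(K)$.

For the density we may assume, by truncation, that $v$ is bounded. Let $\{\eta_j\}\subset C_0^\infty(\Omega)$ be a locally finite partition of unity. Then $\eta_jv\in W_y(\Omega)$, because $w\in L^1(\Omega)$. We mollify each $\eta_jv$ with an error less than $2^{-j}\delta$, keeping the supports locally finite, and take the sum. □

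### 3.3. The Muckenhoupt condition

We need a scale invariant form of the estimate of Damascelli and Sciunzi [6], for constant data only.

**Lemma 3.7.** *Let $u$ solve (2) in a ball $D$ with constant $\mathcal U\in M^{\alpha,\beta}(D)$ and constant $f\in[\alpha,\beta]$. Then, for $0<s<1$ and $\eta\in C_0^\infty(D)$,*
$$\int_D\eta^2|\nabla u|^{-s(p-1)}dx\le\frac C{(1-s)^2}\int_D|\nabla u|^{(2-s)(p-1)}|\nabla\eta|^2dx.\tag{17}$$

*Proof.* After a linear change of variables, $\mathcal U=I$. The field $\sigma=|\nabla u|^{p-2}\nabla u$ is continuous. It is smooth on $\{\sigma\ne0\}$, and this set has full measure by Lemma 3.2. On it, put $S=(\partial_j\sigma_i)_{ij}$, $\nu=\sigma/|\sigma|$ and $Q=(S^2\nu,\nu)$.

In an orthonormal frame with first vector $\nu$, we have $S_{1i}=(p-1)S_{i1}$ and $S_{ij}=S_{ji}$ for $i,j>1$. Since $\operatorname{tr}S=-f$, it follows that
$$|S\nu|^2\le Q\le\operatorname{tr}S^2,\qquad\operatorname{tr}S^2\ge f^2/N.$$
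Moreover, $\operatorname{div}(S\sigma)=\operatorname{tr}S^2$ and $(S\sigma,\nabla|\sigma|)=|\sigma|Q$.

Test the first of these identities with $\eta^2\phi(|\sigma|)$, where $\phi(t)=t^{-s}\chi(t)$ and $\chi$ is smooth, non-decreasing, zero near $0$ and at most $1$. As $t\phi'\ge-s\phi$, we get
$$(1-s)\int\eta^2\phi\operatorname{tr}S^2\,dx\le2\int|\eta|\,\phi\,|\sigma|\,(\operatorname{tr}S^2)^{1/2}|\nabla\eta|\,dx.$$
It remains to apply the Cauchy–Schwarz inequality and let $\chi\uparrow1$. □

**Theorem 3.8.** *For every $q\in(0,p-1)$ there are $\delta_q\in(0,\delta_0]$ and $C_q$, depending only on $q$ and the data, with the following property. If (H) holds and $[\mathcal U]_R,[f]_R\le\delta_q$, then*
$$\langle|\nabla y|^p\rangle_B^{1/p}\,\langle|\nabla y|^{-q}\rangle_B^{1/q}\le C_q\quad\text{for every small ball }B.\tag{18}$$
*If $q\geq p-2$, it follows that $\langle w\rangle_B\langle w^{-1}\rangle_B\le C_q^{p-2}$ on these balls, so that $w$ is locally an $A_2$-weight and $W_y(\Omega)$ is a Hilbert space.*

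*Proof.* By (12), we need only consider balls $B=B(x,r)$ with $x\in Z_r:=\{\kappa\rho\le r\}$. Choose $s$ and $s'$ with $\max\{q\gamma,1-\gamma\}<s<s'<1$. Constants may now depend on $q$.

Let $u$ be the function of Lemma 2.2 on $4B$ with $\bar f=\langle f\rangle_{4B}$. By (7) and (11),
$$\|\nabla y-\nabla u\|_{4B}\le C\delta_q^\vartheta r^\gamma,\qquad\|\nabla u\|_{4B}\le Cr^\gamma.$$
Since $(2-s')(p-1)\le p$, (17) gives
$$\int_{2B}|\nabla u|^{-s'(p-1)}dx\le Cr^{N-s'}.$$

Let $t\le\frac12$, and suppose that $\delta_q^\vartheta\le t^{\gamma+N/p}$. For $z\in Z_{tr}\cap B$, (11) then gives $\|\nabla u\|_{B(z,tr)}\le C(tr)^\gamma$. By Jensen's inequality,
$$\int_{B(z,tr)}|\nabla u|^{-s'(p-1)}dx\ge c(tr)^{N-s'}.$$
So a $tr$-separated subset of $Z_{tr}\cap B$ has at most $Ct^{s'-N}$ points, with $C$ independent of $t$. We fix $t$ with $Ct^{s'}\le t^s$, and then fix $\delta_q$.

Thus $Z_{tr}\cap B$ is covered by at most $t^{s-N}$ balls of radius $tr$ with centres in $Z_{tr}\cap B$. The same argument applies to each of these balls. By iteration,
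$$|Z_{t^kr}\cap B|\le t^{ks}|B|,\qquad k=0,1,2,\dots$$
Since $q\gamma<s$, this gives $\langle\rho^{-q\gamma}\rangle_B\le Cr^{-q\gamma}$. We apply this to $3B\supset B^*$ and use (13) to obtain $\langle|\nabla y|^{-q}\rangle_B\le Cr^{-q\gamma}$. Together with (11), this proves (18). Completeness of $W_y(\Omega)$ follows from $w^{-1}\in L^1_{loc}(\Omega)$. □

The range $q<p-1$ is optimal, as the solution $y=-|x_1|^{p'}$ shows.

**Corollary 3.9.** *Let $p>2$, and let $y\in W^{1,p}(\Omega)$ solve $-\Delta_py=f$. Assume that $f$ is continuous and does not vanish at any critical point of $y$. Then $|\nabla y|^{p-2}$ is locally an $A_2$-weight, and $C^\infty(\Omega)\cap W_y(\Omega)$ is dense in $W_y(\Omega)$.*

*Proof.* Both assertions are local, and $y\in C^1(\Omega)$. Near a critical point, Theorems 3.6 and 3.8 apply to $y$ or to $-y$. Near any other point, $w$ is continuous and positive. □

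The corollary covers the $p$-torsion function, which is the case left open in [4]. It also covers the first Dirichlet eigenfunction of any bounded domain.

## 4. Convergence in variable spaces and optimality conditions

Let $\delta_*$ be the constant $\delta_q$ for $q=p-\frac32$. In this section we assume that $\alpha\le f\le\beta$ and $[f]_0<\delta_*$. Let $\mathcal O$ be the set of interior points $\mathcal U$ of $M^{\alpha,\beta}(\Omega)$ in $L^\infty(\Omega;\mathbb R^{N\times N}_{\rm sym})$ for which $[\mathcal U]_0<\delta_*$. This set is open. No regularity of $\partial\Omega$ is required, and constants may now depend on $\Omega$.

It is standard that (2) has a unique solution $y=y(\mathcal U)\in W_0^{1,p}(\Omega)$, that $0\le y\le C$, and that $\mathcal U\mapsto y(\mathcal U)$ is continuous into $W^{1,p}_0(\Omega)$. For $\mathcal U\in\mathcal O$ we have $y>0$ a.e., because $\nabla y\ne0$ a.e. Let $H^0_y(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in $W_y(\Omega)$. It contains $W_0^{1,p}(\Omega)$.

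For bounded $v\in W_0^{1,p}(\Omega)$, we test (2) with $v^2/(y+t)$, as in Picone's identity. Using Young's inequality and letting $t\to0$, we obtain
$$\int_\Omega v^2\Big(\frac1y+\frac{|\nabla y|^p}{y^2}\Big)dx\le C\int_\Omega w|\nabla v|^2dx.\tag{19}$$
By Fatou's lemma, (19) holds for all $v\in H_y^0(\Omega)$.

**Lemma 4.1.** *Let $\mathcal U\in\mathcal O$ and $y=y(\mathcal U)$. A function $v\in W_y(\Omega)$ belongs to $H_y^0(\Omega)$ if and only if*
$$\int_\Omega v^2y^{-2}|\nabla y|^p\,dx<\infty.\tag{20}$$

*Proof.* Necessity follows from (19). Conversely, let (20) hold. By truncation we may assume that $v$ is bounded. Put $\chi_t=\min\{1,y/t\}$. Then
$$\int_\Omega wv^2|\nabla\chi_t|^2dx\le\int_{\{y<t\}}v^2y^{-2}|\nabla y|^pdx\to0\quad\text{as }t\to0,$$
and so $\chi_tv\to v$ in $W_y(\Omega)$. Each $\chi_t$ is the limit, in $W^{1,p}$ and a.e., of uniformly bounded functions $\eta_k\in C_0^\infty(\Omega)$. Hence $\eta_kv\to\chi_tv$ in $W_y(\Omega)$. Finally, $\eta_kv\in H^0_y(\Omega)$ by Theorem 3.6. □

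Let $\mathcal U_k,\mathcal V_k\in\mathcal O$ converge in $L^\infty$ to $\mathcal U\in\mathcal O$. We denote the corresponding states by $y_k,z_k,y$ and put
$$A_k=\int_0^1\partial_\xi\mathbf a\big(\mathcal U_k,\nabla y_k+\theta\nabla(z_k-y_k)\big)d\theta,\qquad A=\partial_\xi\mathbf a(\mathcal U,\nabla y).$$
By (5), $A_k\simeq(|\nabla y_k|+|\nabla z_k|)^{p-2}I$. The next result is the counterpart of [15, Proposition 3.15], with no hypothesis on the states.

**Proposition 4.2.** *Let $v_k\in H^0_{y_k}(\Omega)$ and $\sup_k\int_\Omega(A_k\nabla v_k,\nabla v_k)\,dx<\infty$. Then there is $v\in H_y^0(\Omega)$ such that, along a subsequence, $v_k\to v$ in $L^1(\Omega)$ and $A_k\nabla v_k\rightharpoonup A\nabla v$ in $L^1(\Omega;\mathbb R^N)$.*

*Proof.* We may assume that $y_k$, $z_k$ and their gradients converge a.e. We have $A_k\to A$ in $L^1$, and so $A_k^{1/2}\to A^{1/2}$ in $L^2$. Theorem 3.8 applies to $y_k$ uniformly for large $k$. By (18) with $q=p-\frac32$ and (10), the matrices $A_k^{-1}$ are locally equi-integrable. Hence $A_k^{-1/2}\to A^{-1/2}$ in $L^2_{loc}$.

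Along a subsequence, $A_k^{1/2}\nabla v_k\rightharpoonup X$ in $L^2$. Therefore $\nabla v_k\rightharpoonup A^{-1/2}X$ in $L^1_{loc}$ and $A_k\nabla v_k\rightharpoonup A^{1/2}X$ in $L^1$. By (19), $\{v_k\}$ is bounded in $L^2(\Omega)$. By Rellich's theorem we may thus assume that $v_k\to v$ a.e. and in $L^1(\Omega)$. Then $X=A^{1/2}\nabla v$, so $v\in W_y(\Omega)$. Inequality (19) for $y_k$ and Fatou's lemma give (20). By Lemma 4.1, $v\in H_y^0(\Omega)$. □

At a fixed solution one can linearize inside the closure of smooth functions; see [21] for variations of the boundary data. The density theorem allows the base point to move, and so yields continuity of the derivative.

**Theorem 4.3.** *Let $p>2$, $\alpha\le f\le\beta$ and $[f]_0<\delta_*$.*

(a) *For every $m\in[1,\infty)$, the map $\mathcal O\ni\mathcal U\mapsto y(\mathcal U)\in L^m(\Omega)$ is continuously Fréchet differentiable in the $L^\infty$-norm. Its derivative in a direction $\mathcal H$ is the unique $v\in H_y^0(\Omega)$ with*
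$$\int_\Omega(A\nabla v,\nabla\varphi)\,dx=-\int_\Omega\big(\partial_{\mathcal U}\mathbf a(\mathcal U,\nabla y)\mathcal H,\nabla\varphi\big)dx\quad\forall\,\varphi\in C_0^\infty(\Omega).\tag{21}$$

(b) *Let $y_d\in L^{2p-2}(\Omega)$, let $U_{ad}\subset M^{\alpha,\beta}(\Omega)$ be convex, and let $(\mathcal U,y)$ be an optimal pair for (1)–(3) with $\mathcal U\in\mathcal O$. Then the equation*
$$\operatorname{div}(A\nabla\psi)=p|y-y_d|^{p-2}(y-y_d)$$
*has exactly one distributional solution $\psi\in W_y(\Omega)$ satisfying the boundary condition (20), and*
$$\int_\Omega\big(\partial_{\mathcal U}\mathbf a(\mathcal U,\nabla y)(\mathcal V-\mathcal U),\nabla\psi\big)dx\ge0\quad\forall\,\mathcal V\in U_{ad}.\tag{22}$$

*Proof.* (a) By (5), (19) and the Lax–Milgram lemma, (21) has a unique solution $\mathcal S\mathcal H$.

Take sequences $\mathcal U_k\ne\mathcal V_k$ as above, and put
$$t_k=\|\mathcal V_k-\mathcal U_k\|_{L^\infty},\qquad\mathcal H_k=\frac{\mathcal V_k-\mathcal U_k}{t_k},\qquad v_k=\frac{z_k-y_k}{t_k}.$$
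We may assume that $\mathcal H_k\to\mathcal H$ weakly-$*$. Then
$$-\operatorname{div}(A_k\nabla v_k)=\operatorname{div}b_k,\qquad b_k=\frac{\mathbf a(\mathcal V_k,\nabla z_k)-\mathbf a(\mathcal U_k,\nabla z_k)}{t_k}.$$
Here $|b_k|\le C|\nabla z_k|^{p-1}$, and $b_k\rightharpoonup\partial_{\mathcal U}\mathbf a(\mathcal U,\nabla y)\mathcal H$ in $L^{p'}$.

Testing with $v_k^{2j+1}$, $j=0,1,\dots$, we get
$$\int_\Omega v_k^{2j}(A_k\nabla v_k,\nabla v_k)\,dx\le C\int_\Omega v_k^{2j}|\nabla z_k|^pdx.$$
Inequality (19) for the state $z_k$ and the function $v_k^{j+1}$ then gives
$$\int_\Omega v_k^{2j+2}(1+|\nabla z_k|^p)\,dx\le C_j\int_\Omega v_k^{2j}|\nabla z_k|^pdx.$$
By induction, $\|v_k\|_{L^m}\le C_m$ for all $m<\infty$. Proposition 4.2 and uniqueness in (21) now show that $v_k\to\mathcal S\mathcal H$ in every $L^m(\Omega)$.

Applied to $\mathcal U_k=\mathcal U$ and a fixed direction, this shows that $\mathcal S:L^\infty\to L^m$ is bounded for every $m$. Proposition 4.2 with constant sequences of controls then gives $\mathcal S\mathcal H_k\to\mathcal S\mathcal H$ in $L^m(\Omega)$. Hence $\|v_k-\mathcal S\mathcal H_k\|_{L^m}\to0$. Since the sequences were arbitrary, the map is strictly differentiable at every point of the open set $\mathcal O$. It is therefore of class $C^1$.

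(b) The right-hand side $g$ of the adjoint equation lies in $L^2(\Omega)$. Existence and uniqueness of $\psi$ follow from Lemma 4.1 and the Lax–Milgram lemma. By (a), the derivative of the cost in a direction $\mathcal H$ is
$$\int_\Omega g\,\mathcal S\mathcal H\,dx=-\int_\Omega(A\nabla\psi,\nabla\mathcal S\mathcal H)\,dx=\int_\Omega\big(\partial_{\mathcal U}\mathbf a(\mathcal U,\nabla y)\mathcal H,\nabla\psi\big)dx.$$
Taking $\mathcal H=\mathcal V-\mathcal U$ gives (22). □

## 5. On solutions with a Lavrentiev gap

The geometry of the following example is the fractal version, due to Balci, Diening and Surnachev [3], of Zhikov's saddle point. What we add is that the weight comes from a solution with a continuous source of one sign. As in Theorem 3.6, no boundary condition is imposed on $y$.

**Theorem 5.1.** *Let $p>2$ and $N\ge2$. There is a box $\Omega$ for which the following hold.*

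(a) *There is $y\in C^1(\overline\Omega)$ such that $-\Delta_py$ is continuous and positive off a hyperplane, $|\nabla y|^{2-p}\in L^1(\Omega)$, and some compactly supported $v\in W_y(\Omega)$ is not a limit of smooth functions.*

(b) *The same is true for the operator $-\sum_i\partial_i(|\partial_iy|^{p-2}\partial_iy)$ and the norm*
$$\Big(\int_\Omega\Big(|y|^{p-2}v^2+\sum_i|\partial_iy|^{p-2}(\partial_iv)^2\Big)dx\Big)^{1/2}$$
*of [15], with $y\ge1$ and $|\partial_iy|^{2-p}\in L^1(\Omega)$ for all $i$. If $N\ge3$, the source can be taken bounded below by a positive constant.*

*Proof.* Let first $N=2$. We use orthonormal coordinates $(s,t)$ with $n=\nabla t=\frac1{\sqrt2}(1,1)$, and take $\Omega=\{|s|<2,\ |t|<1\}$. Choose $a,b,d$ with
$$\gamma<a<b,\qquad a(p-2)<d<b(p-2)<1.$$
Constants may depend on these numbers.

Let $\mathcal C\subset[0,1]$ be the self-similar Cantor set of dimension $d$, and let $\omega$ be its natural probability measure. Put $K=\mathcal C\times\{0\}$ and $D=\operatorname{dist}(\cdot,K)$. For $r\le1$,
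$$\omega([s-r,s+r])\le Cr^d,\quad|\{s:\operatorname{dist}(s,\mathcal C)\le r\}|\le Cr^{1-d},\quad|\{D\le r\}|\le Cr^{2-d}.\tag{23}$$

*Step 1: the solution.* Let $g$ be $\epsilon$ times a regularized distance to $K$ that is even in $t$, where $\epsilon$ is small. Then $g\simeq\epsilon D$, $|\nabla g|\le C\epsilon$ and $|\nabla^2g|\le C\epsilon/|t|$. Put
$$\zeta=(1-g/|t|)_+,\qquad u=|t|^{1+a}\zeta^3+|t|^{1+b},\qquad y=C_0-u,$$
with $C_0$ large. For $t>0$, the function $F(t,g)=t^{a-2}(t-g)_+^3$ satisfies
$$F_t=t^a\zeta^2\big(3+(a-2)\zeta\big),\qquad F_{tt}=t^{a-1}\zeta\big(6(1-\zeta)^2+a\zeta(6-5\zeta)+a^2\zeta^2\big).$$
Also $|F_g|\le3t^a\zeta^2$ and $|F_{tg}|+|F_{gg}|\le Ct^{a-1}\zeta$. Consequently,
$$\nabla u=P_1\,(n+O(\epsilon)),\qquad\nabla^2u=P_2\,(n\otimes n+O(\epsilon)),$$
where $P_1\simeq t^a\zeta^2+t^b$ and $P_2\simeq t^{a-1}\zeta+t^{b-1}$. For $t<0$ the same holds with $-n$ and $|t|$.

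We now fix a small $\epsilon$. Off the line $\{t=0\}$, both operators applied to $y$ are comparable to $P_1^{p-2}P_2$. This quantity is positive and at most $C|t|^{a(p-1)-1}$, which tends to $0$ with $t$. The fluxes are continuous across the line, so both sources are continuous in $\Omega$. Moreover,
$$|\partial_1y|\simeq|\partial_2y|\simeq P_1\ge c|t|^b.$$
So the two norms are equivalent, and the inverse weights are integrable.

*Step 2: a function of finite energy.* Let $T(\tau)=\max\{-1,\min\{1,\tau\}\}$, and let $\eta\in C_0^\infty(\Omega)$ equal $1$ near $K$. Put $v=\eta\,T(t/g)$. This function is locally Lipschitz off the $\mathcal H^1$-null set $K$, and $|\nabla v|\le C/D\in L^1(\Omega)$. Hence $v\in W^{1,1}_0(\Omega)$. Its gradient is bounded on $\{|t|>g\}$, while $w\le CD^{b(p-2)}$ on $\{|t|\le g\}$. By (23),
$$\int_\Omega w|\nabla v|^2dx\le C+C\int_\Omega D^{b(p-2)-2}dx<\infty.$$

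*Step 3: a separating functional.* Put
$$\Psi(s,t)=\int T\Big(\frac{s-s'}{|t|}\Big)d\omega(s'),\qquad J=(-\partial_t\Psi,\partial_s\Psi).$$
The function $\Psi$ is locally Lipschitz off $K$. We have $|J|\le C|t|^{d-1}$, and $J=0$ unless $\operatorname{dist}(s,\mathcal C)\le|t|$. Hence $\Psi\in W^{1,1}(\Omega)$ and $\operatorname{div}J=0$.

Where $J\ne0$ we have $g\le|t|/2$, so that $w\simeq|t|^{a(p-2)}$ and $v=\eta\operatorname{sgn}t$ there. By (23),
$$\int_\Omega\frac{|J|^2}w\,dx\le C\int_0^1t^{d-1-a(p-2)}dt<\infty.$$
Thus $\ell(\varphi)=\int_\Omega(J,\nabla\varphi)\,dx$ is continuous on $W_y(\Omega)$ and vanishes on $C_0^\infty(\Omega)$. On the other hand, the divergence theorem on $\{t>\tau\}$ and $\{t<-\tau\}$ gives
$$\ell(v)=\int_\Omega\operatorname{sgn}t\,(J,\nabla\eta)\,dx=-\lim_{\tau\to0}\int\big(\eta(s,\tau)+\eta(s,-\tau)\big)\partial_s\Psi(s,\tau)\,ds=-4.$$
So $v$ is not a limit of functions in $C_0^\infty(\Omega)$. Since $w$ is bounded and $v$ has compact support, a cut-off shows that $v$ is not a limit of functions in $C^\infty(\Omega)$ either.

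*Step 4: higher dimensions.* For $N\ge3$ we pass to $\Omega\times(-1,1)^{N-2}$. We multiply $v$ by a non-negative, non-zero cut-off function of $x_3,\dots,x_N$, and extend $J$ by zero components. This gives (a). For (b) we also subtract $\sum_{i\ge3}|x_i|^{p'}$ from $y$. This adds a positive constant to the source and leaves the first two weights unchanged. The new weights are multiples of $|x_i|^{1-\gamma}$, so they are bounded and have integrable inverses. Steps 2 and 3 therefore remain valid. □
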